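# Overgrown Purely Random Forest Classification: The Thresholds $n^2$ and $n^{9/2}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best-scored random forest of Hang, Liu and Steinwart penalizes the number $p$ of splits of a purely random tree in order to prevent overfitting. We determine how many splits it takes for overfitting to do harm. Existing guarantees for this model require $p=o(n)$, where $n$ is the sample size. We show that the threshold for a single tree is $p=n^2$, and that the corresponding threshold for the penalty of a best-scored tree is $\lambda=n^{-4}$. A purely random forest whose empty cells abstain tolerates far more. For $p=n^{\kappa+o(1)}$, noisy labels and every dimension $d\ge2$, it is consistent if and only if $\kappa\le 9/2$, although its training error vanishes as soon as $\kappa>2$. For $\kappa>9/2$ we obtain the limiting risk in closed form. It lies between the Bayes risk and the nearest neighbor risk. We also find the sharp exponent for the number of trees required, and show by a counterexample that the advantage of the forest disappears in dimension one.

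## 1 Introduction

A random forest can predict well even when each of its trees is grown much too far. The simplest model in which to study this is the purely random forest of Breiman (2000), where every split chooses a leaf, a coordinate and a cut point uniformly at random. Hang, Liu and Steinwart (2019) base their best-scored random forest on this model. Each of their trees minimizes the empirical risk plus a penalty $\lambda p^2$ over several random candidates, and they justify the penalty mainly as a protection against overfitting. This raises a question that their upper bounds do not address: *how many splits can a tree, or a forest of such trees, actually tolerate?*

To our knowledge, all guarantees for this model concern trees with fewer leaves than observations. Biau, Devroye and Lugosi (2008) prove consistency when $p\to\infty$ and $p/n\to0$, and Gao and Zhou (2020) obtain rates in the same regime. The oracle inequality of Hang, Liu and Steinwart is informative when $\lambda n^2\to\infty$, which again forces $p=o(n)$.

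For other forests, it is known that averaging cells of different shapes reduces the variance even if every cell holds few points (Lin and Jeon, 2006; Biau, 2012). The closest work is that of Arnould, Boyer and Scornet (2023). They prove consistency of interpolating median forests. For centered forests with about $n$ leaves, they prove consistency of a version that ignores empty cells when there is no noise, and of a kernel version with noise when $d>5$. These results do not locate a size at which averaging stops working.

This paper makes two contributions.

*(i)* We locate the threshold for trees. Universal consistency holds for $p\le n^{2-\varepsilon}$, and for best-scored trees with $\lambda\ge n^{-4+\varepsilon}$. Neither exponent can be improved.

*(ii)* Our main result gives the limiting risk of the purely random forest at every polynomial size. For $d\ge2$ and $p=n^{\kappa+o(1)}$, the outcome is as follows.

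| | single tree | infinite forest |
|---|---|---|
| $\kappa<2$ | consistent | consistent |
| $2<\kappa\le9/2$ | test cell is empty | consistent, training error tends to $0$ |
| $\kappa>9/2$ | test cell is empty | explicit excess risk, training error tends to $0$ |

In the terminology of Mallinar et al. (2022), overfitting changes from benign to tempered at $n^{9/2}$ splits.

Section 2 defines the classifiers and Section 3 states the results. Section 4 describes the weights that the forest gives to the observations. Section 5 treats dimension one. The remaining proofs are in Section 6, and Section 7 concludes.

## 2 Preliminaries

### 2.1 Notations

Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be i.i.d. in $\mathcal X\times\{-1,1\}$, where $\mathcal X=[0,1]^d$. Put
$$\eta(x)=\mathrm P(Y=1\mid X=x),\qquad \bar\eta=\min\{\eta,1-\eta\}.$$
We write $\mathcal R(f)=\mathrm P(f(X)\ne Y)$ for the risk, $\mathcal R_D(f)$ for the empirical risk, $f^*$ for a Bayes classifier and $\mathcal R^*$ for its risk. A classifier $f$ built from the sample and from auxiliary randomness satisfies
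$$\mathbb E\mathcal R(f)-\mathcal R^*=\int|2\eta(x)-1|\,\mathrm P\big(f(x)\ne f^*(x)\big)\,d\mathrm P_X(x).\tag{2.1}$$
It is *consistent* if this quantity tends to zero, and *universally consistent* if this holds for every distribution on $\mathcal X\times\{-1,1\}$.

For $B\subset\mathcal X$, let $|B|$ be its volume and $N(B)$ the number of sample points in it. We call a cell $B$ *empty* if $N(B)=0$. The vote of $B$ is
$$s(B)=\operatorname{sign}\Big(\sum_{i=1}^nY_i\mathbf 1_{\{X_i\in B\}}\Big),\qquad\operatorname{sign}0=0 .$$
The letter $C$ denotes constants that do not depend on $n$.

### 2.2 Purely Random Tree and Forest

Start from the single cell $\mathcal X$. At step $i\ge1$, choose one of the $i$ current cells and one coordinate uniformly, and cut that side at a uniform position. Let $Z$ denote all these choices, which are independent of the data. The symbols $\mathrm P_Z$ and $\mathbb E_Z$ refer to $Z$ alone, with the data held fixed.

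Let $A_{Z,p}(x)$ be the cell of $x$ after $p$ splits. The tree votes $g_{Z,p}(x)=s(A_{Z,p}(x))$. Given independent copies $Z_1,\dots,Z_m$, the forest $f_{m,p}(x)$ equals $1$ if $\sum_{\ell=1}^m g_{Z_\ell,p}(x)>0$ and $-1$ otherwise. The infinite forest $f_{\infty,p}$ is defined in the same way from
$$V_n(x)=\mathbb E_Z\,g_{Z,p}(x).$$

Hang, Liu and Steinwart do not specify the vote of an empty or tied cell. Under our convention it abstains. If votes must lie in $\{-1,1\}$, the cell may toss a fair coin instead, which gives the same infinite forest.

### 2.3 Best-scored Random Forest

Fix $k\in\mathbb N$ and $\lambda>0$, and draw $k$ independent copies of $Z$. A *best-scored tree* minimizes $\lambda p^2+\mathcal R_D(g)$ over the $k$ candidates, over $p\ge0$, and over all $g:\mathcal X\to\{-1,1\}$ that are constant on the cells of the candidate after $p$ splits. Comparison with $p=0$ shows that the selected size is at most $\lambda^{-1/2}$. A *best-scored forest* is a majority vote of such trees, built from independent sets of candidates.

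## 3 Main Results and Statements

### 3.1 Fundamental Assumptions

**Assumption 3.1.** The distribution $\mathrm P_X$ has a bounded density $\varphi$. Both $\varphi$ and $\eta$ are continuous at $\mathrm P_X$-almost every point.

No margin condition is imposed, and $\eta$ may jump across the decision boundary.

**Assumption 3.2.** The number of splits $p=p_n$ tends to infinity, and $\log p/\log n\to\kappa\in[0,\infty)$.

We use the constants
$$I=\big(\sqrt\kappa-\sqrt2\big)_+^2,\qquad b=\sqrt{2\kappa}-2,\qquad a=1/b\quad(\text{for }\kappa>2).$$
Note that $\kappa=9/2$ corresponds to $a=b=1$ and $I=1/2$.

### 3.2 The Threshold for Purely Random and Best-scored Trees

**Theorem 3.1.** *Fix $d,k\ge1$ and $\varepsilon\in(0,1)$.*

1. *If $p\to\infty$ and $p\le n^{2-\varepsilon}$, then $f_{m,p}$ is universally consistent for every choice of $m=m_n\in\mathbb N\cup\{\infty\}$.*
2. *If $\lambda\to0$ and $\lambda\ge n^{-4+\varepsilon}$, then the best-scored tree and every best-scored forest are universally consistent.*
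3. *Let $X$ be uniform and let $\bar\eta$ be bounded away from zero. If $\lambda\le n^{-4-\varepsilon}$, then $X$ falls in an empty cell of the best-scored tree with probability tending to one.*

In part 3, the risk of the tree therefore tends to $1/2$ if empty cells are labeled by fair coins.

### 3.3 The Limiting Risk of the Forest

For $0<a<1$ and $0\le u\le1/2$, define
$$\psi_a(u)=\frac1{\pi a}\arctan\frac{u\sin\pi a}{1-u+u\cos\pi a}.$$

**Theorem 3.2.** *Let $d\ge2$, and let Assumptions 3.1 and 3.2 hold. Then*
$$\lim_{n\to\infty}\mathbb E\mathcal R(f_{\infty,p})-\mathcal R^*=
\begin{cases}0,&\kappa\le9/2,\\[2pt]
\mathbb E\big[\,|2\eta(X)-1|\;\psi_a(\bar\eta(X))\big],&\kappa>9/2,\end{cases}$$
*where $a=1/(\sqrt{2\kappa}-2)$. In particular, if $\mathrm P(0<\bar\eta(X)<1/2)>0$, then the forest is consistent if and only if $\kappa\le9/2$.*

### 3.4 The Number of Trees

**Theorem 3.3.** *Under the assumptions of Theorem 3.2, fix $\varepsilon>0$.*

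1. *If $m\ge n^{I+\varepsilon}$, then $\mathbb E\mathcal R(f_{m,p})$ has the same limit as $\mathbb E\mathcal R(f_{\infty,p})$.*
2. *If $\kappa>2$ and $m\le n^{I-\varepsilon}$, then all $m$ cells containing $X$ are empty with probability tending to one.*
3. *If abstentions are replaced by independent fair coins, the conclusion of part 1 holds for $m\ge n^{2I+\varepsilon}$. For odd $m\le n^{2I-\varepsilon}$, the expected risk tends to $1/2$.*
4. *If $\kappa>2$, then $\mathbb E\mathcal R_D(f_{m,p})\to0$ for every choice of $m\in\mathbb N\cup\{\infty\}$.*

Thus $n^{1/2+\varepsilon}$ abstaining trees suffice throughout the range of consistency.

### 3.5 Comments and Discussions

The function $\psi_a$ is convex on $[0,1/2]$, since its derivative is a positive multiple of $|1-u+ue^{\mathrm i\pi a}|^{-2}$. It satisfies $\psi_a(0)=0$ and $\psi_a(1/2)=1/2$, so $\psi_a(u)\le u$. The limiting risk is therefore at most the nearest neighbor risk $\mathbb E[2\eta(X)(1-\eta(X))]$ of Cover and Hart (1967). It approaches this value as $\kappa\to\infty$, and it approaches $\mathcal R^*$ as $\kappa\downarrow9/2$. For example, if $p=n^8$ and $\bar\eta\equiv u$, the limiting risk is
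$$u+(1-2u)\,\frac2\pi\arctan\frac u{1-u}.$$

The two exponents have an informal explanation. The cell of a test point typically has volume about $p^{-1/2}$, which equals $1/n$ at $p=n^2$. Beyond that size, only trees with an unusually large cell cast a vote, and a small cell contains an observation with probability proportional to its volume. Under this volume weighting the typical volume is $p^{-2/9}$, which equals $1/n$ at $p=n^{9/2}$.

The proof shows that, at the relevant scale, the forest weights $X_i$ like $\prod_j|X_{ij}-x_j|^{-b}$. This connects it with the rule that uses the weights $\|X_i-x\|^{-\beta}$. That rule is consistent for $\beta=d$ (Devroye, Györfi and Krzyżak, 1998). Barzilai, Kornowski and Shamir (2025) bound its error from both sides for $\beta>d$, using the same Poisson series that appears below, and show that it can fail badly for $\beta<d$. The forest avoids the latter failure because its weights remain local. The representation of stable laws by such series is classical (LePage, Woodroofe and Zinn, 1981), and the law behind $\psi_a$ is due to Lamperti (1958).

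The symmetric treatment of empty cells is essential. If they all voted for a fixed class, then by Theorem 3.3(2) with $m=1$ and Markov's inequality, the forest would asymptotically predict that class whenever $\kappa>2$.

## 4 Error Analysis

Throughout this section, Assumptions 3.1 and 3.2 hold. Call $x$ *regular* if $x\in(0,1)^d$, $\varphi(x)>0$, and $\varphi$ and $\eta$ are continuous at $x$. Then $\mathrm P_X$-almost every point is regular. Fix such a point, on which constants may depend, and write
$$A=A_{Z,p}(x),\qquad V_n=V_n(x),\qquad q_n=\mathrm P_Z(N(A)\ge1),\qquad t=\log p .$$

### 4.1 The Connection Probability

Let $K_n(z)=\mathrm P_Z(z\in A)$, the connection function in the sense of Scornet (2016). For $z\in\mathcal X$ with $z_j\ne x_j$ for all $j$, put
$$L_j(z)=-\log|z_j-x_j|,\qquad v(z)=\prod_{j=1}^d|z_j-x_j|,\qquad
\Phi_n(z)=\sum_{j=1}^d\Big(\sqrt{t/d}-\sqrt{2L_j(z)}\Big)_+^2 .$$
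A sequence $z_n$ is *balanced* if $L_j(z_n)/\log n\to1/d$ for all $j$. In particular, a balanced sequence converges to $x$.

Bettinger, Portier and Saumard (2026) give deviation bounds for the cell of a fixed point under uniform cuts. Here we need exact asymptotics.

**Proposition 4.1.**

1. *Uniformly in $z$, we have $K_n(z)\le\exp(-\Phi_n(z)+o(\log n))$.*
2. *If $\kappa>2$, there is $C_x\in(0,\infty)$ such that every balanced sequence satisfies*
$$K_n(z_n)=(C_x+o(1))(\log n)^{-d/2}e^{-\Phi_n(z_n)}.$$

**Lemma 4.2.**

1. *Let $\kappa\ge2$ and $v(z_n)\ge n^{-1-o(1)}$. Then $K_n(z_n)\le n^{-I+o(1)}$. If also $K_n(z_n)\ge n^{-I-o(1)}$, then $z_n$ is balanced.*
2. *Let $\kappa>2$. If $z_n$ is balanced and all differences $L_j(z_n')-L_j(z_n)$ are bounded, then*
$$\frac{K_n(z'_n)}{K_n(z_n)}=(1+o(1))\Big(\frac{v(z_n)}{v(z_n')}\Big)^b.\tag{4.1}$$

These statements hold for arbitrary sequences and subsequences. They therefore hold uniformly over sets of points that satisfy the hypotheses uniformly, and we use them in that form.

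### 4.2 The Weights of the Sample Points

**Proposition 4.3.** *Let $\kappa>2$ and write $W_i=K_n(X_i)$. There is a deterministic sequence $w_n=n^{-I+o(1)}$ with the following properties, where $\mathcal H_c=\{i:W_i>cw_n\}$.*

1. *The point process $\{(W_i/w_n,Y_i)\}_{i\le n}$ on $(0,\infty]\times\{-1,1\}$ converges in distribution to $\{(\tau_r^{-b},\xi_r)\}_{r\ge1}$. Here the $\tau_r$ are the arrival times of a unit Poisson process, and the $\xi_r$ are i.i.d. signs, independent of them, with $\mathrm P(\xi_r=1)=\eta(x)$.*
2. *We have $q_n=n^{-I+o_{\mathrm P}(1)}$. For every neighborhood $U$ of $x$, we have $\mathrm P_Z(N(A\setminus U)\ge1)=o_{\mathrm P}(w_n)$.*
3. *If $d\ge2$, then for every $c>0$,*
$$\sum_{i,i'\in\mathcal H_c,\ i\ne i'}\mathrm P_Z(X_i,X_{i'}\in A)=o_{\mathrm P}(w_n).$$
4. *If $b>1$, then for every $\gamma>0$,*
$$\lim_{c\downarrow0}\limsup_{n\to\infty}\mathrm P\Big(\mathrm P_Z(X_i\in A\text{ for some }i\notin\mathcal H_c)>\gamma w_n\Big)=0.$$

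Part 3 says that the heaviest observations rarely share a cell, so their contributions to the vote add up. The transition occurs where the series $\sum_r\tau_r^{-b}$ starts to converge.

### 4.3 The Boundary Case

At $\kappa=2$ the cell may be empty with high probability. The next lemma shows that the vote is nevertheless decided by cells with many points.

**Lemma 4.4.** *Let $\kappa=2$ and $T_n=\mathrm P_Z(n|A|\ge1)$. Then $T_n=n^{-o(1)}$. For every $R\ge1$ and every neighborhood $U$ of $x$,*
$$\mathrm P_Z(n|A|\ge R,\ A\subset U)=(1+o(1))T_n,\qquad
\mathbb E_Z\big[\min\{1,n|A|\}\mathbf 1_{\{n|A|<R\}}\big]=o(T_n).$$

## 5 A Counterexample

The condition $d\ge2$ cannot be removed from Theorem 3.2. On the line there is no variety of shapes to average over.

**Proposition 5.1.** *Let $d=1$, let Assumptions 3.1 and 3.2 hold, and suppose that $\mathrm P(0<\bar\eta(X)<1/2)>0$. Then $f_{\infty,p}$ is consistent if and only if $\kappa\le2$.*

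*Proof.* The proof of Theorem 3.2 for $\kappa\le2$ applies in every dimension. Let $\kappa>2$, let $x$ be regular with $\eta(x)\ne1/2$, and choose $\theta\in(0,1)$ with $\theta^{-b}>5$.

Consider the event that exactly one sample point $X_i$ lies within $1/n$ of $x$, that it lies within $\theta/n$ of $x$, and that $Y_i\ne f^*(x)$. Its probability tends to $2\theta\varphi(x)\bar\eta(x)e^{-2\varphi(x)}$. On this event, a cell $A$ containing any other sample point contains $x-1/n$ or $x+1/n$. Since $K_n$ decreases with the distance from $x$ on each side, (4.1) gives
$$f^*(x)V_n\le-K_n(X_i)+2K_n(x-\tfrac1n)+2K_n(x+\tfrac1n)\le\big(4-\theta^{-b}+o(1)\big)K_n(x+\tfrac1n).$$
This is negative for large $n$. By (2.1) and Fatou's lemma, the excess risk has a positive lower limit. ∎

## 6 Proofs

We first describe the cell of a fixed point in terms of records, as Devroye (1988) does for binary search trees. For $\omega\in\mathbb C$ and an integer $h\ge0$, let
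$$r_\omega(h)=\prod_{i=1}^h\Big(1+\frac{\omega-1}i\Big).$$
This is the generating function of a sum of independent Bernoulli$(1/i)$ variables, and hence of the number of records among $h$ i.i.d. continuous variables. The inequality $|1+y|\le\exp(\operatorname{Re}y+|y|^2/2)$ and Gauss's product formula give, uniformly for $|\omega|\le B$,
$$|r_\omega(h)|\le C_B(1+h)^{\operatorname{Re}\omega-1},\qquad h^{1-\omega}r_\omega(h)\to1/\Gamma(\omega)\quad(h\to\infty).\tag{6.1}$$

**Lemma 6.1.** *Fix $x\in\mathcal X$ and intervals $Q_j\subset[0,1]$ of lengths $\delta_j>0$ with $x_j\in Q_j$. Let $M_j$ count those of the first $p$ splits that cut the cell of $x$ in coordinate $j$. There are variables $J_1,\dots,J_d$, independent of each other and of $(M_1,\dots,M_d)$, such that almost surely the $j$-th side of $A_{Z,p}(x)$ contains $Q_j$ if and only if $M_j\le J_j$. Moreover,*
$$\mathbb E\prod_j\omega_j^{-M_j}=r_{\tilde\omega}(p)\quad\text{with }\tilde\omega=\frac1d\sum_j\frac1{\omega_j},\qquad
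G_j(\omega):=\mathbb E\,\omega^{J_j}=\mathbb E[r_\omega(H)r_\omega(H')].$$
*Here, given a standard exponential variable $\mathcal E$, the variables $H,H'$ are independent Poisson with means $u\mathcal E/\delta_j$ and $u'\mathcal E/\delta_j$, where $u,u'$ are the lengths of the parts of $[0,1]$ to the left and right of $Q_j$.*

*Proof.* Independently of the past, step $i$ cuts the cell of $x$ in coordinate $j$ with probability $1/(di)$. This gives the first formula.

Generate the cuts in coordinate $j$ from their own i.i.d. uniform sequence on $[0,1]$, retaining a point when it falls in the current side. Let $J_j$ be the number of points retained before the first point in $Q_j$. These are the upper records among the points to the left of $Q_j$ and the lower records among those to the right.

Let the sequence arrive at the times of a unit Poisson process. The first point in $Q_j$ then arrives at time $\mathcal E/\delta_j$, and the numbers of earlier points on the two sides are $H$ and $H'$. ∎

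The sum $H+H'$ is geometric with mean at most $1/\delta_j$, so all moments of $\delta_j(1+H+H')$ are bounded uniformly in $Q_j$. By (6.1),
$$|G_j(\omega)|\le C_B\,\delta_j^{-2(\operatorname{Re}\omega-1)_+}\qquad(|\omega|\le B).\tag{6.2}$$
If $0<x_j<1$ and $\delta_j\to0$, then $(\delta_jH,\delta_jH')$ converges in distribution to $(x_j\mathcal E,(1-x_j)\mathcal E)$. If also $\omega\to\rho>1$, then (6.1) and uniform integrability give
$$\delta_j^{2(\omega-1)}G_j(\omega)\to\big(x_j(1-x_j)\big)^{\rho-1}\frac{\Gamma(2\rho-1)}{\Gamma(\rho)^2}>0.\tag{6.3}$$

**Proof of Proposition 4.1.** Let $Q_j$ be the interval between $x_j$ and $z_j$. Then $\delta_j=e^{-L_j}$ and $K_n(z)=\mathrm P(J_j-M_j\ge0\text{ for all }j)$.

*Part 1.* For $\rho_1,\dots,\rho_d\in[1,B]$, Markov's inequality, (6.1) and (6.2) give
$$K_n(z)\le C_B\exp\sum_j\Big[\frac td\Big(\frac1{\rho_j}-1\Big)+2L_j(\rho_j-1)\Big].$$
Choose $\rho_j$ as the point of $[1,B]$ closest to $\sqrt{t/(2dL_j)}$. If this square root is at most $B$, the $j$-th bracket equals $-(\sqrt{t/d}-\sqrt{2L_j})_+^2$. Otherwise the bracket is at most $-t/d+2t/(dB)$. Hence $K_n(z)\le C_B\exp(-\Phi_n(z)+2t/B)$, and $B$ is arbitrary.

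*Part 2.* Put $\rho_j=\sqrt{t/(2dL_j)}$ and $\beta_j=\sqrt{2tL_j/d}$. Then
$$\rho_j\to\rho=\sqrt{\kappa/2}>1,\qquad \beta_j/\log n\to\sqrt{2\kappa}/d .$$
For an integer $\Delta$ and $\omega=\rho_je^{\mathrm i\theta}$, expansion in a geometric series shows that
$$\mathbf 1_{\{\Delta\ge0\}}=\frac1{2\pi}\int_{-\pi}^\pi\omega^\Delta\frac\omega{\omega-1}\,d\theta .$$
With $\omega_j=\rho_je^{\mathrm i\theta_j}$, Fubini's theorem therefore yields
$$K_n(z_n)=\frac1{(2\pi)^d}\int_{[-\pi,\pi]^d}r_{\tilde\omega}(p)\prod_j\frac{\omega_jG_j(\omega_j)}{\omega_j-1}\,d\theta .$$
By (6.1), (6.2) and $(\rho_j\cos\theta_j-1)_+\le\rho_j-1$, the integrand has modulus at most
$$C\exp\Big(-\Phi_n(z_n)-\sum_j\beta_j(1-\cos\theta_j)\Big).\tag{6.4}$$
We also have the identity
$$t(\tilde\omega-1)+\sum_j2L_j(\omega_j-1)=-\Phi_n(z_n)-2\sum_j\beta_j(1-\cos\theta_j).$$

Substitute $\theta=y/\sqrt{\log n}$. For fixed $y$, this identity together with (6.1) and (6.3) shows that the integrand times $e^{\Phi_n(z_n)}$ converges to $c\exp(-\sqrt{2\kappa}\,\|y\|_2^2/d)$. The constant $c>0$ depends only on $x,d,\kappa$. The bound (6.4) supplies a Gaussian majorant, and dominated convergence finishes the proof. ∎

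**Proof of Lemma 4.2.** The function $h(\ell)=(\sqrt{\kappa/d}-\sqrt{2\ell})_+^2$ is convex on $[0,\infty)$ and strictly convex on $[0,1/d]$. It satisfies $h(1/d)=I/d$ and $h'(1/d)=-b\le0$.

Any limit point $(\ell_j)$ of $(L_j(z_n)/\log n)$ has $\sum_j\ell_j\le1$. Comparison with the tangent at $1/d$ gives
$$\sum_jh(\ell_j)\ge I+b\Big(1-\sum_j\ell_j\Big)\ge I .$$
The first inequality is strict if some $\ell_j<1/d$. Thus $\sum_jh(\ell_j)=I$ forces $\ell_j=1/d$ for all $j$, and part 1 follows from Proposition 4.1(1).

Part 2 follows from Proposition 4.1(2), because $\partial\Phi_n/\partial L_j=2-\sqrt{2t/(dL_j)}\to-b$ along balanced sequences. ∎

Call $z\in\mathcal X$ *dyadic* if every $|z_j-x_j|$ is an integer power of $2$. There are $O((\log n)^d)$ dyadic points with $v(z)\ge n^{-2}$.

**Proof of Proposition 4.3.** Define
$$S_n=\{z:v(z)<n^{-1}(\log n)^{-d}\},\qquad e_n=n\varphi(x)|S_n|,\qquad\nu_n(w)=n\varphi(x)\,|\{K_n>w\}| .$$
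For small $y$ we have $|\{v<y\}|\le Cy\log^{d-1}(1/y)$. Hence $e_n\to0$, and $N(S_n)=0$ with probability tending to one.

*Part 1.* Let $w_n=\inf\{w>0:\nu_n(w)\le1\}$, and fix $\varepsilon>0$. By Lemma 4.2(1), the set $\{K_n>n^{-I+\varepsilon}\}$ is eventually contained in $S_n$. By Proposition 4.1(2), the set $\{K_n>n^{-I-\varepsilon}\}$ eventually contains the cube $x+n^{-1/d}[R,2R]^d$, for any fixed $R>0$. Therefore $w_n=n^{-I+o(1)}$.

Let $w=n^{-I+o(1)}$ be any sequence. The points of $\{K_n>w\}\setminus S_n$ are uniformly balanced. Dilate this set about $x$ so that volumes are multiplied by a fixed factor $y>0$. For large $n$ the image lies in $\mathcal X$, and by (4.1) the dilation multiplies $K_n$ by $y^{-b}(1+o(1))$. Consequently $\nu_n(cw)\ge y(\nu_n(w)-e_n)$ for large $n$ whenever $c<y^{-b}$.

Apply this also with $(cw,1/c)$ in place of $(w,c)$. For fixed $c>0$ and $\gamma\in(0,1)$, and for large $n$, we obtain
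$$(1-\gamma)c^{-a}\big(\nu_n(w)-e_n\big)\le\nu_n(cw)\le(1+\gamma)c^{-a}\nu_n(w)+e_n.\tag{6.5}$$
Since $\nu_n((1+\gamma)w_n)\le1<\nu_n((1-\gamma)w_n)$ and $\gamma$ is arbitrary, it follows that $\nu_n(cw_n)\to c^{-a}$ for every $c>0$.

The set $\{K_n>cw_n\}\setminus S_n$ shrinks to $x$. By continuity of $\varphi$ and $\eta$ at $x$,
$$n\,\mathrm P(W_1>cw_n,\ Y_1=1)\to\eta(x)c^{-a},\qquad n\,\mathrm P(W_1>cw_n,\ Y_1=-1)\to(1-\eta(x))c^{-a}.$$
For i.i.d. points, such convergence of the mean measures implies convergence to the Poisson process with the limiting intensity (Resnick, 1987, Proposition 3.21). This is the process in the statement.

*Part 2.* For $z\notin S_n$, let $z'$ be the dyadic point obtained by rounding each distance $|z_j-x_j|$ down, on the same side of $x_j$. Then $z\in A$ implies $z'\in A$, and $v(z')\ge2^{-d}v(z)$. On the event $N(S_n)=0$, a union bound over dyadic points and Lemma 4.2(1) give $q_n\le n^{-I+o(1)}$. The reverse bound follows from $q_n\ge\max_iW_i$ and part 1.

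Put $w_n^-=w_n(\log n)^{-d-1}$, and let $z\notin S_n$ satisfy $K_n(z)\le w_n^-$. If $K_n(z')>w_n^-$, then Lemma 4.2 applies to $z'$ and gives $K_n(z')\le2^{bd+1}K_n(z)$ for large $n$. In either case $K_n(z')\le Cw_n^-$. The same union bound now shows that, on the event $N(S_n)=0$,
$$\mathrm P_Z\big(X_i\in A\text{ for some }i\text{ with }W_i\le w_n^-\big)\le C(\log n)^dw_n^-=o(w_n).\tag{6.6}$$
By Lemma 4.2(1), for large $n$ every $z\notin U\cup S_n$ has $K_n(z)\le w_n^-$. This proves part 2.

*Part 3.* We first show that
$$\sup\{nv(z):K_n(z)>cw_n\}\to0.\tag{6.7}$$
It suffices to consider $z\notin S_n$. Fix $R\in\mathbb N$. For $0\le r<R$, let $B_r$ consist of the points $z'$ in the same orthant about $x$ as $z$ for which
$$L(z')-L(z)\in(r,-r,0,\dots,0)+[0,1)^d .$$
This construction uses $d\ge2$. The boxes $B_r$ are disjoint, each has volume $(1-e^{-1})^dv(z)$, and $v(z')\le v(z)$ on them. By (4.1), they lie in $\{K_n>cw_n/2\}$ for large $n$. Hence
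$$R(1-e^{-1})^d\varphi(x)\,nv(z)\le\nu_n(cw_n/2)\to(c/2)^{-a}.$$
Since $R$ is arbitrary, (6.7) follows.

The expected number of pairs $i\ne i'$ with $i\in\mathcal H_c$ and $\|L(X_i)-L(X_{i'})\|_\infty\le R$ is at most
$$n\,\mathrm P(W_1>cw_n)\;\|\varphi\|_\infty(2e^R)^d\sup\{nv(z):K_n(z)>cw_n\},$$
which tends to zero. So with probability tending to one, $N(S_n)=0$ and every pair in $\mathcal H_c$ can be ordered so that $|X_{i'j}-x_j|>e^R|X_{ij}-x_j|$ for some $j$.

For such a pair, obtain $z'$ from $X_i$ by moving its $j$-th coordinate to distance $e^R|X_{ij}-x_j|$ from $x_j$, on the side of $X_{i'j}$. Every rectangle containing $x$, $X_i$ and $X_{i'}$ contains $z'$. Thus (4.1) gives
$$\mathrm P_Z(X_i,X_{i'}\in A)\le K_n(z')\le(e^{-bR}+o(1))W_i .$$
By part 1, both $\#\mathcal H_c$ and $\max_iW_i/w_n$ are bounded in probability. Letting $R\to\infty$ proves part 3.

*Part 4.* Fix $a'\in(a,1)$. By (6.5), for large $n$ we have $\nu_n(w/2)\le2^{a'}\nu_n(w)+e_n$ uniformly in $w\in[w_n^-,cw_n]$. Iteration gives
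$$\nu_n(2^{-r-1}cw_n)\le C2^{a'r}\big(\nu_n(cw_n)+e_n\big)\qquad\text{whenever }r\ge0\text{ and }2^{-r}cw_n\ge w_n^-,$$
where $C$ does not depend on $c$. Group the weights into the intervals $(2^{-r-1}cw_n,2^{-r}cw_n]$. As $\varphi$ is bounded,
$$\mathbb E\sum_iW_i\mathbf 1_{\{w_n^-<W_i\le cw_n\}}\le Ccw_n\big(\nu_n(cw_n)+e_n\big)\sum_{r\ge0}2^{-(1-a')r}\le C\big(c^{1-a}+o(1)\big)w_n .$$
A union bound, Markov's inequality and (6.6) complete the proof. ∎

**Proof of Lemma 4.4.** Fix $\kappa'>2$. For large $n$, the cell $A$ contains the cell of $x$ after $\lceil n^{\kappa'}\rceil$ splits. Applying Proposition 4.1(2) to the latter, with $z_n=x+n^{-1/d}(1,\dots,1)$, gives $T_n\ge n^{-(\sqrt{\kappa'}-\sqrt2)^2-o(1)}$. Letting $\kappa'\downarrow2$ shows that $T_n=n^{-o(1)}$.

Let $A^{(0)}\supset A^{(1)}\supset\cdots$ be the successive cells of $x$. Then $A=A^{(M)}$, where $M=\sum_jM_j$ is independent of this sequence. Put $F(j)=\mathrm P(M<j)$. Since $M$ is a sum of independent Bernoulli variables, its mass function is log-concave, and so is $F$.

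By (6.1), $t^{-1}\log\mathbb Ee^{\theta M}\to e^\theta-1$ for all real $\theta$. For $0<\delta<1$, the Gärtner–Ellis theorem therefore gives
$$t^{-1}\log F(\lceil(1-\delta)t\rceil)\to-\big(\delta+(1-\delta)\log(1-\delta)\big)\in[-\delta^2,0).$$
Fix a small $\delta>0$, and let $j_0=\lceil(1-\delta)t\rceil$ and $j_1=\lceil(1-2\delta)t\rceil$. For large $n$ and all $j\ge j_0$, log-concavity yields
$$F(j+1)/F(j)\le F(j_1)^{-1/(j_0-j_1)}\le e^{5\delta}.$$
Also $F(j_0)\le n^{-c}$ for some $c=c(\delta)>0$. Hence $F(j+r)\le e^{5\delta r}(F(j)+n^{-c})$ for all $j,r\ge0$.

Write $T(y)=\mathrm P_Z(|A|\ge y)$, and let $\sigma$ be the first index with $|A^{(\sigma)}|<y$. Then $T(y)=\mathbb EF(\sigma)$. Let $G$ be the number of further cuts until two of them have fallen in the middle third of the side being cut. This variable is independent of $\sigma$, has a fixed negative binomial law, and satisfies $|A^{(\sigma+G)}|<y/2$. Therefore
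$$T(y/2)\le\mathbb EF(\sigma+G)\le\mathbb Ee^{5\delta G}\,\big(T(y)+n^{-c}\big)\qquad\text{for all }y>0 .$$

We have $\mathbb Ee^{5\delta G}\to1$ as $\delta\to0$, and $n^{-c}=o(T_n)$. It follows that $T(y/n)/T_n\to1$ for every fixed $y>0$. It also follows that, for large $n$, $T(2^{-r}/n)\le(3/2)^rT_n$ for all $r\ge0$. For any fixed $r_0$, the expectation in the lemma is thus at most
$$T(2^{-r_0}/n)-T(R/n)+\sum_{r\ge r_0}2^{-r}(3/2)^{r+1}T_n=\big(o(1)+6(3/4)^{r_0}\big)T_n .$$
This proves the second assertion.

For the first, it remains to show that $\mathrm P_Z(n|A|\ge1,\ A\not\subset U)=o(T_n)$. The cell $A$ contains a dyadic point $z$ whose coordinate distances from $x$ are at least a quarter of the corresponding side lengths. On the event in question, $v(z)\ge4^{-d}/n$ and $z$ is bounded away from $x$. No sequence of such points is balanced, so Lemma 4.2(1) gives $K_n(z)\le n^{-c'}$ uniformly, for some $c'>0$. A union bound over dyadic points finishes the proof. ∎

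**Proof of Theorem 3.1.** *Parts 1 and 2.* Let $\bar p=\lfloor n^{2-\varepsilon}\rfloor$ and $r=n^{-(1-\varepsilon/4)/d}$. Fix $x\in\mathcal X$. For each $j$ with $0<x_j<1$, apply Lemma 6.1 with $\bar p$ splits and $Q_j=[x_j-r,x_j+r]$. The number of records among $h$ points is $(1+o_{\mathrm P}(1))\log h$. Hence, in probability,
$$\frac{J_j}{\log n}\to\frac{2-\varepsilon/2}d,\qquad\frac{M_j}{\log n}\to\frac{2-\varepsilon}d .$$
With probability tending to one, $A_{Z,\bar p}(x)$ therefore contains all points within distance $r$ of $x$ in the smallest face of $\mathcal X$ that contains $x$.

Every finite Borel measure $\mu$ on $\mathbb R^d$ satisfies $\liminf_{r\to0}r^{-d}\mu(B(x,r))>0$ for $\mu$-almost every $x$ (Devroye, 1981). Apply this to the restriction of $\mathrm P_X$ to the relative interior of each face, including $\mathcal X$ itself. Since $nr^d\to\infty$, we obtain $n\mathrm P_X(A_{Z,\bar p}(X))\to\infty$ in probability.

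Summing over the cells $B$ after $\bar p$ splits, define
$$\Delta_n=\sum_B\Big|\frac1n\sum_iY_i\mathbf 1_B(X_i)-\int_B(2\eta-1)\,d\mathrm P_X\Big|.$$
Given $Z$, each term has expectation at most $\min\{2\mathrm P_X(B),\sqrt{\mathrm P_X(B)/n}\}$. Thus
$$\mathbb E\Delta_n\le\mathbb E\min\big\{2,(n\mathrm P_X(A_{Z,\bar p}(X)))^{-1/2}\big\}\to0 .$$
Every $\{-1,1\}$-valued labeling $g$ of the cells after $p\le\bar p$ splits satisfies $|\mathcal R_D(g)-\mathcal R(g)|\le\Delta_n/2$.

Let $\alpha(p)$ be the smallest excess risk of a labeling after $p$ splits. As $p\to\infty$, each $M_j$ tends to infinity almost surely, so the diameter of $A_{Z,p}(X)$ tends to zero. Approximating $\eta$ in $L_1(\mathrm P_X)$ by continuous functions shows that $\mathbb E\alpha(p)\to0$.

Replacing all zeros of $g_{Z,p}$ by $1$, or all by $-1$, gives two empirical risk minimizers. Each has excess risk at most $\alpha(p)+\Delta_n$. Wherever $g_{Z,p}\ne f^*$, one of the two also differs from $f^*$. Hence
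$$\mathbb E\big[|2\eta(X)-1|\mathbf 1_{\{g_{Z,p}(X)\ne f^*(X)\}}\big]\to0 .$$
A forest differs from $f^*(x)$ only if at least half of its votes do. As in Hang, Liu and Steinwart (2019), Markov's inequality transfers the conclusion to the forest. This proves part 1.

In part 2 the selected size is at most $n^{2-\varepsilon/2}$. Use the preceding bounds with $\varepsilon/2$ for each candidate $\ell\le k$. For every fixed $p_0$ and large $n$, the excess risk of the best-scored tree is at most
$$\lambda p_0^2+\alpha^{(1)}(p_0)+\max_{\ell\le k}\Delta_n^{(\ell)}.$$
Take expectations, let $n\to\infty$, and then let $p_0\to\infty$. The forest is handled as before.

*Part 3.* For uniform $X$, each cut of its cell multiplies the volume by an independent factor with density $2y$ on $[0,1]$. Hence
$$-\log|A_{Z,p}(X)|=\sum_{i\le p}\chi_i\zeta_i,$$
where all variables are independent, $\chi_i$ is Bernoulli$(1/i)$, and $\zeta_i$ is exponential with mean $1/2$. The mean and variance both equal $\frac12\log p+O(1)$. For fixed $y>0$ put $p_y=\lceil n^2e^{y\sqrt{\log n}}\rceil$. Lyapunov's theorem gives
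$$\frac{\log(n|A_{Z,p_y}(X)|)}{\sqrt{\log n}}\Rightarrow\mathcal N(-y/2,1).\tag{6.8}$$

Two independent uniform points lie in different cells after an almost surely finite number of steps. From then on, their pairs of increments are independent over $i$, with summable covariances $-1/(4i^2)$. Thus (6.8) holds jointly for the two points, with independent limits. Computing the first two moments shows that, in probability,
$$\big|\{x:n|A_{Z,p_y}(x)|\ge1\}\big|\to\pi_y:=\mathrm P\big(\mathcal N(0,1)\ge y/2\big)>0 .$$

Let $\operatorname{err}(p)$ be the smallest empirical risk of a labeling after $p$ splits. It is nonincreasing in $p$. A cell $B$ with $n|B|\ge1$ contains at least $n|B|/2$ disjoint sets of volume $1/n$. Each such set contains both labels with probability at least some $c>0$, and then contributes a training error. Changing one observation changes $\operatorname{err}(p)$ by at most $1/n$. The bounded differences inequality, applied given $Z$, therefore shows that $\operatorname{err}(p_y)\ge c\pi_y/4$ with probability tending to one. This holds simultaneously for the $k$ candidates.

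On the other hand, $p'=\lceil n^{2+\varepsilon/4}\rceil$ satisfies $\lambda p'^2\to0$. A point that is alone in its cell causes no training error, so
$$\mathbb E\operatorname{err}(p')\le\mathbb E\min\{1,n|A_{Z,p'}(X)|\}\to0 .$$
The selected size thus exceeds $p_y$ with probability tending to one. In that case the selected cell of $X$ is contained in one of its $k$ cells after $p_y$ splits. By (6.8), the probability that the selected cell is nonempty is at most
$$k\,\mathbb E\min\{1,n|A_{Z,p_y}(X)|\}+o(1)\to k\pi_y .$$
Letting $y\to\infty$ completes the proof. ∎

**Proof of Theorem 3.2.** The case $\kappa<2$ follows from Theorem 3.1. Otherwise, by (2.1) and dominated convergence, it suffices to find the limiting probability of a wrong decision at each regular $x$ with $\eta(x)\ne1/2$. We treat $\eta(x)>1/2$. The other case is symmetric, since the argument also shows that $\mathrm P(V_n=0)\to0$. Choose $\gamma>0$ and a neighborhood $U$ of $x$ on which $2\eta-1\ge\gamma$ and $\varphi\ge\varphi(x)/2$.

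*Case $\kappa=2$.* If $B\subset U$ and $n|B|\ge R$, Chebyshev's inequality gives
$$\mathrm P(s(B)\ne1)\le\frac1{\gamma^2n\mathrm P_X(B)}\le\frac CR .$$
For every $B$ we also have $\mathbb E|s(B)|\le C\min\{1,n|B|\}$. Lemma 4.4 then yields $\mathbb E|V_n-T_n|\le(C/R+o(1))T_n$. As $R$ is arbitrary, $V_n/T_n\to1$ in probability.

*Case $2<\kappa\le9/2$.* Bonferroni's inequality and Proposition 4.3(3) give
$$q_n\ge\sum_{i\in\mathcal H_c}W_i-o_{\mathrm P}(w_n).$$
Since $b\le1$ and $\tau_r/r\to1$, the series $\sum_r\tau_r^{-b}$ diverges almost surely. Using Proposition 4.3(1) and letting $c\downarrow0$, we obtain
$$w_n/q_n\to0,\qquad\max_iW_i/q_n\to0\qquad\text{in probability}.\tag{6.9}$$

Call a cell *good* if it is nonempty and all its sample points lie in $U$. By Proposition 4.3(2) and (6.9), $\mathrm P_Z(A\text{ is good})=(1-o_{\mathrm P}(1))q_n$. Fix $R\in\mathbb N$, and let $V'$ and $V''$ be the contributions to $V_n$ of the good cells with $N(A)\le R$ and $N(A)>R$, respectively. Then $V_n=V'+V''+o_{\mathrm P}(q_n)$.

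Write $\mathbb E_Y$ for expectation given $X_1,\dots,X_n$. Every good cell $B$ satisfies $\mathbb E_Ys(B)\ge\gamma$. To see this, we may assume by monotonicity that its $N$ labels are i.i.d. with mean $\gamma$. Their sum $\Sigma$ has $\mathrm P(\Sigma=j)\ge\mathrm P(\Sigma=-j)$ for all $j>0$, and so $\mathbb E\operatorname{sign}\Sigma\ge\mathbb E\Sigma/N=\gamma$. Consequently,
$$\mathbb E_Y(V'+V'')\ge(\gamma-o_{\mathrm P}(1))q_n .$$

Changing $Y_i$ changes $V'$ by at most $2c_i$, where $c_i=\mathrm P_Z(X_i\in A,\ N(A)\le R)$. We have $c_i\le W_i$ and $\sum_ic_i\le Rq_n$. The Efron–Stein inequality and (6.9) give
$$\operatorname{Var}_YV'\le\sum_ic_i^2\le Rq_n\max_iW_i=o_{\mathrm P}(q_n^2).$$
Hoeffding's inequality, applied within each cell, gives
$$\mathbb E_Y|V''-\mathbb E_YV''|\le4e^{-R\gamma^2/2}q_n .$$
Letting first $n$ and then $R$ tend to infinity shows that $\mathrm P(V_n\ge\gamma q_n/2>0)\to1$.

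*Case $\kappa>9/2$.* The vote $s(A)$ equals $\sum_{i\in\mathcal H_c}Y_i\mathbf 1_{\{X_i\in A\}}$ unless $A$ contains two points indexed by $\mathcal H_c$ or one point not indexed by $\mathcal H_c$. Therefore
$$\Big|V_n-\sum_{i\in\mathcal H_c}Y_iW_i\Big|\le2\sum_{i,i'\in\mathcal H_c,\ i\ne i'}\mathrm P_Z(X_i,X_{i'}\in A)+2\,\mathrm P_Z(X_i\in A\text{ for some }i\notin\mathcal H_c).$$
Now $b>1$, so $\sum_r\tau_r^{-b}$ converges almost surely. Applying parts 1, 3 and 4 of Proposition 4.3 and letting $c\downarrow0$, we find
$$V_n/w_n\Rightarrow\sum_r\xi_r\tau_r^{-b}.$$

By Poisson thinning, the limit has the law of $\eta(x)^bS-(1-\eta(x))^bS'$, where $S$ and $S'$ are independent copies of $\sum_r\tau_r^{-b}$. Their Laplace transform is $\exp(-\Gamma(1-a)y^a)$, so they are positive stable of index $a$. For two such variables, $(S/S')^a$ has the density
$$\frac{\sin\pi a}{\pi a}\cdot\frac1{y^2+2y\cos\pi a+1},\qquad y>0$$
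(Lamperti, 1958). In particular, the limit of $V_n/w_n$ has no atom at zero. With $u=1-\eta(x)$, we conclude that
$$\mathrm P(V_n\le0)\to\frac1{\pi a}\int_0^{u/(1-u)}\frac{\sin\pi a}{y^2+2y\cos\pi a+1}\,dy=\psi_a(u),$$
because the integrand is the derivative of $\arg(1+ye^{\mathrm i\pi a})$. ∎

**Proof of Theorem 3.3.** For $\kappa<2$, the proof of Theorem 3.1 covers both abstention and coin tossing. Let $\kappa\ge2$. By Proposition 4.3(2) and the three cases of the preceding proof, at every regular point we have
$$|V_n|\le q_n\le n^{-I+o_{\mathrm P}(1)},\qquad\text{and}\qquad|V_n|\ge n^{-I-o_{\mathrm P}(1)}\ \text{ if }\eta(x)\ne1/2 .$$

Given the data, the votes at $x$ are i.i.d. with mean $V_n$ and variance at most $q_n$. By Chebyshev's inequality, the finite and infinite forests disagree with probability at most $q_n/(mV_n^2)$. Together with (2.1), this proves part 1. The probability that some cell is nonempty is at most $mq_n$, which proves part 2.

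With coins, the mean is unchanged and the bound on disagreement becomes $1/(mV_n^2)$. If $m\le n^{2I-\varepsilon}$, the $\chi^2$-divergence of the $m$ votes from $m$ fair coins is $(1+V_n^2)^m-1$, which tends to zero in probability. For odd $m$, the prediction at $x$ is then asymptotically a fair coin. This proves part 3.

Finally, let $\kappa>2$. Apply the bound on $q_n$ to the sample $X_2,\dots,X_n$ and the test point $X_1$. It shows that $X_1$ is alone in its cell with probability tending to one, so $\mathrm P(g_{Z,p}(X_1)\ne Y_1)\to0$. The forest misclassifies $X_1$ only if at least half of its votes differ from $Y_1$. Markov's inequality and exchangeability of the sample give part 4. ∎

## 7 Conclusion

Purely random trees tolerate about $n^2$ splits, and the penalty of a best-scored tree can accordingly be lowered to about $n^{-4}$. In dimension at least two, voting raises the admissible number of splits to $n^{9/2}$. Beyond that size, a few observations carry most of the weight at each test point, and the risk converges to an explicit value between the Bayes risk and the nearest neighbor risk.

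Our results beyond $n^2$ splits concern forests of unselected trees with a deterministic, polynomial number of splits, and they provide no convergence rates. They do not determine the limiting risk of an infinite best-scored forest with $\lambda\le n^{-4-\varepsilon}$, where the partitions depend on the labels. They also do not cover the adaptive partition that Hang, Liu and Steinwart use in their experiments.
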